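# ONE SMILE GENERICALLY COMPLETES THE UNCERTAIN VOLATILITY MARKET — SEMISTATIC PRICES WITH AND WITHOUT ILLIQUIDITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one stock whose volatility lies between two distinct positive constants, together with all vanilla options of a single maturity. We prove that a generic smile, in the sense of Baire category among the smiles compatible with the bounds, is produced by exactly one martingale model obeying them. Hence the spread between the upper and lower prices of a bounded continuous path dependent claim is discontinuous in the smile wherever it is positive. We then study semistatic super-replication with quadratic illiquidity costs as the number of periods grows. If the cost coefficient tends to zero, the super- and sub-replication prices both converge along every admissible approximation of the smile exactly when the spread is zero. If the coefficient is fixed and positive, they always converge, to penalized transport values which are continuous in the smile.

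2020 *Mathematics Subject Classification*: Primary 91G20; Secondary 60G44, 60F17, 35K55.

*Key words and phrases*: super-replication, semistatic trading, uncertain volatility, market completeness, illiquidity.

**1. Introduction.** Robust hedging restricts the set of possible models in two standard ways. One can bound the volatility, as Avellaneda, Levy and Parás in [2] and Lyons in [19]. One can also require consistency with quoted vanilla options, as Hobson in [13]. Avellaneda and Parás combined the two restrictions in [3] for finitely many options. For the transport problem which arises when all strikes are quoted, see Tan and Touzi [26] and Bayraktar, Zhang and Zhou [9]. Without volatility bounds, martingale transport on the line is continuous in its two marginals, by Backhoff-Veraguas and Pammer [4] and Wiesel [27]. Brückerhoff and Juillet showed in [10] that this fails for two or more assets, using approximating marginals with a unique martingale coupling; see also Mattesini and Wiesel [20].

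For an illiquid stock with bounded returns, Bank, Dolinsky and Gökay obtained a dual formula in [6]. Following Kusuoka [18] and Dolinsky and Soner [12], they found its scaling limit for costs truncated to linear growth. Bank and Dolinsky removed the truncation for a binomial model in [5]. These limit theorems involve no static options. Rygiel added such options to the duality of [6] in [23], for a fixed number of periods. Related dualities are due to Cheridito, Kupper and Tangpi [11] and Bayraktar, Deng, Huang and Norgilas [8].

The duality of [23] shows that vanilla options lower the cost of super-replication, but it does not say by how much. We show that, when trading is frequent and illiquidity is small, they generically lower it all the way to the sub-replication price. The reason is that under volatility bounds a generic terminal law determines the law of the whole path. It follows that calibrated price bounds are unstable already for one asset. We also show that any fixed quadratic cost restores stability, by computing the scaling limit in the model of [23] with exact calibration and without truncation.

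Section 2 deals with finitely many options. Its main tool is a count of sign changes for the Black–Scholes–Barenblatt equation. In Section 3 we prove compactness and approximation results for the discrete models. The two main theorems, stated below, are derived in Section 4.

Fix $0<\underline\sigma<\overline\sigma<\infty$. The horizon is $1$, the interest rate is zero and the initial stock price is $1$. Let $\mathcal C$ be the space of positive continuous paths on $[0,1]$, with the uniform distance between their logarithms. A *claim* is a bounded continuous function $\Phi:\mathcal C\to\mathbb R$.

The market with $N$ periods is that of [23], with path-space and stock price
$$\Omega_N:=\{x\in\mathbb R^N:\underline\sigma\le|x_n|\le\overline\sigma,\ n=1,\dots,N\},\qquad S^N_n:=\exp\Big(\frac{x_1+\dots+x_n}{\sqrt N}\Big).$$
Linear interpolation between the times $n/N$ turns $S^N$ into an element of $\mathcal C$. The trading rules are as follows.

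- A stock trade of value $\beta$ costs $\lambda\beta^2$, where $\lambda\ge0$.
- Every bounded continuous payoff $\varphi(S^N_N)$ can be bought at time $0$ for $\int\varphi\,d\nu$. The measure $\nu$ belongs to the set $\mathcal K_N$ of laws of $S^N_N$ under martingale measures on $\Omega_N$.

An initial capital $v$, predictable holdings $\gamma$ with $\gamma_0=0$ and a static position $\varphi$ produce the terminal wealth
$$V^{v,\gamma,\varphi}=v+\sum_{n=0}^{N-1}\Big[\gamma_{n+1}(S^N_{n+1}-S^N_n)-\lambda\big((\gamma_{n+1}-\gamma_n)S^N_n\big)^2\Big]+\varphi(S^N_N)-\int\varphi\,d\nu .$$

DEFINITION 1.1. The *super-replication price* of a claim $\Phi$ is
$$p_N^\lambda(\Phi,\nu):=\inf\{v:\ V^{v,\gamma,\varphi}\ge\Phi(S^N)\text{ on }\Omega_N\text{ for some }\gamma,\varphi\}.$$
Its *sub-replication price* is $-p_N^\lambda(-\Phi,\nu)$.

In continuous time, let $S$ be the canonical process on $\mathcal C$ and $X:=\ln S$. Let $\mathcal M$ be the set of laws under which $S$ is a martingale, $S_0=1$ and $d\langle X\rangle_t=a_t\,dt$ for some process $a$. Put
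$$\mathcal P:=\{\mathbb P\in\mathcal M:\ \underline\sigma^2\le a_t\le\overline\sigma^2\ \ dt\otimes\mathbb P\text{-a.e.}\},\qquad \mathcal K:=\{\mathbb P\circ S_1^{-1}:\mathbb P\in\mathcal P\}.$$
It is standard that both sets are convex and weakly compact. We call the elements of $\mathcal K$ *smiles* and give $\mathcal K$ the weak topology. The formulas of Itô and Taylor show that for every real $q$
$$\int s^q\,\nu(ds)\le C_q\qquad\text{for all }\nu\in\mathcal K\cup\bigcup_N\mathcal K_N. \tag{1}$$
In particular, convergence of smiles is the same as uniform convergence of their call prices.

Let $\mathcal P(\mu)$ be the set of $\mathbb P\in\mathcal P$ with terminal law $\mu$. The upper price and the spread of a claim are
$$p(\Phi,\mu):=\max_{\mathbb P\in\mathcal P(\mu)}\mathbb E_{\mathbb P}[\Phi],\qquad w(\Phi,\mu):=p(\Phi,\mu)+p(-\Phi,\mu)\ge0 .$$

DEFINITION 1.2. A smile $\mu$ is *completing* if $\mathcal P(\mu)$ has exactly one element, or equivalently, if $w(\Phi,\mu)=0$ for every claim $\Phi$.

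We can now state the main result.

THEOREM 1.3.

(i) *The completing smiles form a dense $G_\delta$ subset of $\mathcal K$.*

(ii) *For every claim $\Phi$, the spread $w(\Phi,\cdot)$ is continuous at $\mu\in\mathcal K$ if and only if $w(\Phi,\mu)=0$.*

(iii) *Let $\mu$ be the Black–Scholes smile with volatility $\sigma\in(\underline\sigma,\overline\sigma)$ and let $\Phi=(1-S_{1/2})^+$. There are completing smiles $\mu_k$ which converge to $\mu$ in total variation and satisfy $\lim_kp(\Phi,\mu_k)<p(\Phi,\mu)$.*

The genericity in (i) is topological. The smiles which are not completing are also dense, as one sees by mixing with the smile in (iii). The density in (i) has a concrete form: any finitely many call quotes in the relative interior of their attainable range are matched exactly by a completing smile (Corollary 2.4).

The second theorem concerns the illiquid markets. An *approximation* of $\mu\in\mathcal K$ is a sequence $\mu_N\in\mathcal K_N$ converging weakly to $\mu$. Every smile has one, by Lemma 3.3. We use the volatility penalty of [6], written as
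$$\ell(a):=\min_{\underline\sigma^2\le y\le\overline\sigma^2}\frac{(a-y)^2}{4y}\quad(a\in\mathbb R),\qquad I(\mathbb P):=\mathbb E_{\mathbb P}\int_0^1\ell(a_t)\,dt\quad(\mathbb P\in\mathcal M).$$
The function $\ell$ grows quadratically, and it is convex because $(a-y)^2/y$ is jointly convex. Moreover, $I(\mathbb P)=0$ exactly when $\mathbb P\in\mathcal P$.

THEOREM 1.4. *Let $\Phi$ be a claim and $\mu\in\mathcal K$.*

(i) *Let $0\le\lambda_N\to0$. The two sequences $p_N^{\lambda_N}(\pm\Phi,\mu_N)$ converge for every approximation $(\mu_N)$ of $\mu$ if and only if $w(\Phi,\mu)=0$. In that case the super- and sub-replication prices have the common limit $p(\Phi,\mu)$. If $\mu$ is completing, this holds for all claims.*

(ii) *Let $\lambda>0$. For every approximation $(\mu_N)$ of $\mu$,*
$$\lim_{N\to\infty}p_N^\lambda(\Phi,\mu_N)=p^\lambda(\Phi,\mu):=\sup_{\mathbb P\in\mathcal M,\ \mathbb P\circ S_1^{-1}=\mu}\Big\{\mathbb E_{\mathbb P}[\Phi]-\frac{I(\mathbb P)}{4\lambda}\Big\}.$$
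*The function $p^\lambda(\Phi,\cdot)$ is continuous on $\mathcal K$, and it decreases pointwise to $p(\Phi,\cdot)$ as $\lambda\downarrow0$.*

**2. Finitely many options.** It is classical [2, 3, 19] that a worst-case model uses $\overline\sigma$ where the gamma of the value function is positive and $\underline\sigma$ where it is negative. The law produced by this rule is studied in [22]. The rule leaves the volatility free where the gamma vanishes. We show that for the following portfolios this set is negligible.

THEOREM 2.1. *Let $0<K_1<\dots<K_m$, let $c_0,\dots,c_m\in\mathbb R$ with $c_0\ne0$, and put*
$$f(s)=c_0\sqrt s+\sum_{i=1}^mc_i(s-K_i)^+ .$$
*Then $\mathbb E_{\mathbb P}[f(S_1)]$ has exactly one maximizer $\mathbb P\in\mathcal P$. It is a local volatility model with values in $\{\underline\sigma,\overline\sigma\}$. At each time $t<1$ its volatility function has at most $2m$ jumps in the price variable.*

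The proof uses two lemmas. Put $G(y):=\frac12(\overline\sigma^2y^+-\underline\sigma^2y^-)$, and let $r$ denote the time to maturity.

LEMMA 2.2. *Let $u(r,x)$ be continuous on $[0,1]\times\mathbb R$ and of class $C^{1,2}$ for $r>0$, with $|u|\le Ce^{C|x|}$. Suppose that $u_r=G(\Gamma)$, where $\Gamma:=u_{xx}-u_x$, and that $\Gamma\neq0$ almost everywhere. Set $a^*(t,x):=\overline\sigma^2$ if $\Gamma(1-t,x)>0$, and $a^*(t,x):=\underline\sigma^2$ otherwise. Then $\mathbb E_{\mathbb P}[u(0,X_1)]$ has exactly one maximizer in $\mathcal P$. It satisfies $a_t=a^*(t,X_t)$, and its terminal law is completing.*

*Proof.* Under any $\mathbb P\in\mathcal P$ we have $dX_t=-\frac12a_t\,dt+\sqrt{a_t}\,dW_t$ for a Brownian motion $W$, and $\sup_t|X_t|$ has all exponential moments. Itô's formula and localization give
$$u(1,0)-\mathbb E_{\mathbb P}[u(0,X_1)]=\mathbb E_{\mathbb P}\int_0^1\Big(G(\Gamma)-\frac{a_t}2\Gamma\Big)(1-t,X_t)\,dt. \tag{2}$$
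The integrand is nonnegative. Where $\Gamma\ne0$, it vanishes exactly when $a_t=a^*(t,X_t)$. By Krylov's estimate [16, Chapter 2], the process $(t,X_t)$ spends no time in a Lebesgue null set. Hence (2) is zero if and only if $X$ solves the martingale problem with variance $a^*$ and drift $-a^*/2$.

In dimension one, a martingale problem with bounded Borel coefficients and variance bounded away from zero has exactly one solution [25, Exercise 7.3.3]. So there is exactly one maximizer. Every model with the same terminal law is also a maximizer, so that law is completing. ■

We apply the lemma to $u=e^{x/2}v$. Then $\Gamma=e^{x/2}Lv$ with $Lv:=v_{xx}-v/4$, and the equation becomes
$$v_r=G(Lv). \tag{3}$$
For bounded Lipschitz initial data, (3) has a unique bounded continuous viscosity solution. Since the equation is convex and uniformly parabolic, this solution is $C^{1,2}$ for $r>0$ [17, Section 6.4]. Monotone, stable and consistent difference schemes converge to it locally uniformly [7].

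Since $(s-K)^+=s-\min(s,K)$ and $\mathbb E_{\mathbb P}[S_1]=1$, the expectation of $f(S_1)$ differs by a constant from that of $e^{X_1/2}\psi(X_1)$, where
$$\psi(x):=c_0-\sum_{i=1}^mc_i\sqrt{K_i}\,e^{-|x-\ln K_i|/2}.$$
Let $v$ be the solution of (3) with $v(0,\cdot)=\psi$.

We compare $v$ with periodic solutions, modelled on those used by Song [24] for the $G$-heat equation. For $\kappa>\overline\sigma^2/8$ put
$$\omega_1:=\sqrt{2\kappa/\underline\sigma^2-1/4},\qquad\omega_2:=\sqrt{2\kappa/\overline\sigma^2-1/4}.$$
Let $H_\kappa$ have period $\pi/\omega_1+\pi/\omega_2$, with
$$H_\kappa(x):=\frac{\sin\omega_2x}{\omega_2}\ \text{ on }[-\pi/\omega_2,0],\qquad H_\kappa(x):=\frac{\sin\omega_1x}{\omega_1}\ \text{ on }[0,\pi/\omega_1].$$
Then $H_\kappa\in C^2$, the function $LH_\kappa$ has the sign of $-H_\kappa$, and $G(LH_\kappa)=-\kappa H_\kappa$. Therefore
$$\tilde v(r,x):=\varepsilon e^{-\kappa r}H_\kappa(x-y)$$
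solves (3) for all $\varepsilon\ge0$ and $y\in\mathbb R$.

Write $\operatorname{sc}(g)$ for the number of sign changes of a function or sequence $g$, zeros being ignored. The next lemma is a form of Sturm's principle. Its usual versions, such as [1], need more regular coefficients than we have, so we argue on a grid.

LEMMA 2.3. *For all $\kappa$ and $y$, and all sufficiently small $\varepsilon\ge0$,*
$$\operatorname{sc}\big(Lv(r,\cdot)-L\tilde v(r,\cdot)\big)\le2m,\qquad0<r\le1 .$$

*Proof.* For $0<h\le1$ put $\Delta r:=h^2/(4\overline\sigma^2)$ and
$$L_hg(x):=\frac{g(x+h)+g(x-h)-2\cosh(h/2)\,g(x)}{h^2}.$$
The scheme $v^{k+1}=v^k+\Delta r\,G(L_hv^k)$ on $h\mathbb Z$ is monotone and consistent, and it does not increase the supremum norm. Let $v^k$ and $\tilde v^k$ start from $\psi$ and $\tilde v(0,\cdot)$, and set $D^k_j:=L_h(v^k-\tilde v^k)(jh)$.

The operator $L_h$ annihilates $e^{\pm x/2}$, and $L_h1\le-1/4$. Also, $L_hH_\kappa$ is bounded uniformly in $h$. Thus, for $\varepsilon$ small independently of $h$, the number $D^0_j$ has the strict sign of $-c_0$ unless $|jh-\ln K_i|<h$ for some $i$. For small $h$ the exceptional indices form $m$ separated blocks of length at most two. Each block causes at most two sign changes, so $\operatorname{sc}(D^0)\le2m$.

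Next we show that $\operatorname{sc}(D^{k+1})\le\operatorname{sc}(D^k)$. At the point $jh$ we can write
$$G(L_hv^k)-G(L_h\tilde v^k)=b_jD^k_j,\qquad\underline\sigma^2/2\le b_j\le\overline\sigma^2/2 .$$
Put $F_j:=\Delta r\,b_jD^k_j/h^2$ and $d_j:=h^2/(\Delta r\,b_j)-2\cosh(h/2)$. Then $d_j>2$ and
$$D^{k+1}_j=(F_{j-1}+F_j)+(d_j-2)F_j+(F_j+F_{j+1}).$$
List these three terms for consecutive $j$. The resulting sequence arises from $F$ by inserting twice the sum of each two neighbours between them, and then multiplying the old entries by positive numbers. Neither operation creates a sign change. Summing consecutive blocks of a sequence does not create one either. Hence $\operatorname{sc}(D^{k+1})\le\operatorname{sc}(F)=\operatorname{sc}(D^k)$.

Finally let $k=\lfloor r/\Delta r\rfloor$ and $h\to0$. For $\chi\in C_c^\infty(\mathbb R)$, summation by parts and the convergence of the scheme yield
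$$h\sum_j\chi(jh)D^k_j\longrightarrow\int(L\chi)\,(v-\tilde v)(r,\cdot)\,dx=\int\chi\,L(v-\tilde v)(r,\cdot)\,dx .$$
Suppose that the continuous function $L(v-\tilde v)(r,\cdot)$ had $2m+1$ sign changes. Testing with $2m+2$ nonnegative bumps with small disjoint supports would then give $\operatorname{sc}(D^k)>2m$ for small $h$, which is impossible. ■

*Proof of Theorem 2.1.* Fix $r\in(0,1]$ and let $x_1<\dots<x_n$ be zeros of $Lv(r,\cdot)$. For $\varepsilon>0$, the function $Lv-L\tilde v$ has at $x_i$ the sign of $H_\kappa(x_i-y)$. By Lemma 2.3,
$$\#\{i<n:\ H_\kappa(x_i-y)H_\kappa(x_{i+1}-y)<0\}\le2m\qquad\text{for all }\kappa,y. \tag{4}$$

We average (4) over $\kappa$ and $y$. The frequency $\theta:=(\pi/\omega_1+\pi/\omega_2)^{-1}$ increases continuously from $0$ to $\infty$ with $\kappa$. As $\kappa\to\infty$, the fraction of a period on which $H_\kappa>0$ tends to $\vartheta:=\underline\sigma/(\underline\sigma+\overline\sigma)$. Take $\theta$ uniform on $[R,2R]$ and $y=U/\theta$, with $U$ independent and uniform on $[0,1]$. As $R\to\infty$, the pair of phases $(\theta x_i-U,\theta x_{i+1}-U)$ modulo $1$ converges in law to the uniform distribution on the torus. Each $i$ is therefore counted in (4) with limiting probability $2\vartheta(1-\vartheta)$, and
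$$n\le1+\frac m{\vartheta(1-\vartheta)} .$$

So $Lv(r,\cdot)$ has finitely many zeros for each $r$, and Lemma 2.2 applies to $u=e^{x/2}v$. Changing $a^*$ on the zero set of $\Gamma$ does not change the model. The bound on the number of jumps thus follows from Lemma 2.3 with $\varepsilon=0$. ■

We now reach the boundary of the attainable set by optimizing one additional moment, as in the Markov moment problem [15]. The Lagrange multipliers are those of [3]. Put $\mathbf q(\mathbb P):=(\mathbb E_{\mathbb P}[(S_1-K_i)^+])_{i\le m}$.

COROLLARY 2.4. *Let $\mathbf q_0$ lie in the relative interior of the convex set $\mathbf q(\mathcal P)$. Among the models $\mathbb P\in\mathcal P$ with $\mathbf q(\mathbb P)=\mathbf q_0$, exactly one maximizes $\mathbb E_{\mathbb P}[\sqrt{S_1}]$. Its terminal law is completing.*

*Proof.* The constrained maximum is attained by compactness, and it is a concave function of the quotes. It therefore has a supergradient $\mathbf c$ at $\mathbf q_0$. Every constrained maximizer then maximizes $\mathbb E_{\mathbb P}[\sqrt{S_1}]-\mathbf c\cdot\mathbf q(\mathbb P)$ over all of $\mathcal P$. So does every model with the same terminal law. Now apply Theorem 2.1. ■

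**3. Discrete models.** In this section we drop the superscript of $S^N$ and identify a measure on $\Omega_N$ with the law of the interpolated path. For such a measure put
$$J_N(\mathbb P):=\sum_{n=0}^{N-1}\mathbb E_{\mathbb P}\Big[\Big(\frac{\mathbb E_{\mathbb P}(S_N\,|\,\mathcal F_n)}{S_n}-1\Big)^2\Big],$$
where $(\mathcal F_n)$ is the canonical filtration. The next lemma is the duality of [23] in our setting. We include a proof, since $\nu$ need not be carried by the finite grids used there.

LEMMA 3.1. *The functional $J_N$ is convex, and for $\nu\in\mathcal K_N$*
$$p_N^\lambda(\Phi,\nu)=\max_{\mathbb P\circ S_N^{-1}=\nu}\Big\{\mathbb E_{\mathbb P}[\Phi]-\frac{J_N(\mathbb P)}{4\lambda}\Big\}. \tag{5}$$
*For $\lambda=0$ the penalty is replaced by the constraint $J_N(\mathbb P)=0$.*

*Proof.* We have $J_N(\mathbb P)=\sup_\beta\mathbb E_{\mathbb P}\sum_{n<N}\big(2\beta_n(S_N/S_n-1)-\beta_n^2\big)$, where $\beta$ runs over the adapted sequences of continuous functions on $\Omega_N$. So $J_N$ is convex and lower semicontinuous.

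By [6, Theorem 2.2], the super-replication price of a continuous payoff $F$ without options is $\sup_{\mathbb P}\{\mathbb E_{\mathbb P}[F]-J_N(\mathbb P)/(4\lambda)\}$. Here $\mathbb P$ runs over the compact convex set of all probability measures on $\Omega_N$. Take $F=\Phi-\varphi(S_N)+\int\varphi\,d\nu$, minimize over $\varphi$ and apply the minimax theorem. ■

By a *pair* we mean a process $S$ with paths as in $\Omega_N$, together with a positive martingale $M$, in a filtration to which $S$ is adapted. For a pair we write
$$\alpha_n:=M_n/S_n-1,\qquad y_n:=\sqrt N\ln(M_n/S_n).$$
If $M_N=S_N$, Jensen's inequality shows that the law $\mathbb P$ of $S$ satisfies
$$J_N(\mathbb P)\le\sum_{n<N}\mathbb E[\alpha_n^2]. \tag{6}$$

PROPOSITION 3.2. *Let $\mathbb P_N$ be probability measures on $\Omega_N$ with terminal laws in $\mathcal K_N$ and $\sup_NJ_N(\mathbb P_N)<\infty$. Then $(\mathbb P_N)$ is tight. If $\mathbb P_N\to\mathbb P$ along a subsequence, then $\mathbb P\in\mathcal M$ and $I(\mathbb P)\le\liminf J_N(\mathbb P_N)$ along that subsequence.*

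*Proof.* Take $M_n:=\mathbb E(S_N\,|\,\mathcal F_n)$, so that $\alpha_0=\alpha_N=0$. By (1) and Doob's inequality, $\max_nM_n$ and $\max_nM_n^{-1}$ are bounded in every $L^q$, uniformly in $N$.

We first show that $\max_n|\alpha_n|\to0$ in probability. Let $0<\varepsilon<1$ and let $\rho$ be the first $n$ with $|\alpha_n|>\varepsilon$. Choose $c>0$ such that $(1+\varepsilon)e^{-\overline\sigma c}\ge1+\varepsilon/2$ and $(1-\varepsilon)e^{\overline\sigma c}\le1-\varepsilon/2$. Within $k_N:=\lfloor c\sqrt N\rfloor$ periods, $\ln S$ moves by at most $\overline\sigma c$. Since $M$ is a positive martingale, on $\{\rho<\infty\}$ we get
$$\big|\mathbb E(\alpha_{(\rho+k)\wedge N}\,|\,\mathcal F_\rho)\big|\ge\varepsilon/2,\qquad0\le k\le k_N .$$
As $\alpha_N=0$, this forces $\rho+k_N<N$ there. Hence $J_N(\mathbb P_N)\ge\frac14\varepsilon^2k_N\,\mathbb P_N(\rho<\infty)$, and $\mathbb P_N(\rho<\infty)\to0$.

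It follows that $D:=M-S$ tends to $0$ uniformly in probability. So does $\max_n|\Delta M_n|$, which then also tends to $0$ in $L^2$. Squaring the identity $\Delta M_k+D_{k-1}=\Delta S_k+D_k$ and summing, we obtain
$$[M]_n=\sum_{k=1}^n\big((\Delta S_k)^2+2D_k\Delta S_k\big)+D_n^2-2\sum_{k=1}^nD_{k-1}\Delta M_k .$$
The last sum tends to $0$ uniformly in probability, because its integrand does and $M$ is bounded in $L^2$. Also $\Delta S_k=S_k(x_k/\sqrt N+O(1/N))$. Thus, uniformly in $n$ and in probability,
$$[M]_n=\frac1N\sum_{k=1}^nS_k^2b_k+o(1),\qquad b_k:=x_k^2+2x_k\sqrt N\alpha_k. \tag{7}$$

Taking $y=x_k^2$ in the definition of $\ell$ gives $\ell(b_k)\le N\alpha_k^2$. Let $A^N$ be the linear interpolation of the sums $N^{-1}\sum_{k\le n}b_k$. Then
$$\mathbb E\int_0^1\ell(\dot A^N_t)\,dt\le J_N(\mathbb P_N). \tag{8}$$
In particular $\mathbb E\int_0^1(\dot A^N_t)^2dt$ is bounded. So $A^N$ and, by (7), $[M]$ are tight with continuous limits. Lenglart's inequality and Aldous' criterion [14] now give the tightness of $M$. Its limit points are positive continuous martingales, by the moment bounds and the vanishing jumps. They are also the limit points of $\mathbb P_N$.

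If martingales with $\sup_N\mathbb E\max_n|\Delta M_n|<\infty$ converge in law, they do so jointly with their quadratic variations [14, Section VI.6]. Pass to a further subsequence which realizes the lower limit and along which $(M,[M],A^N)\to(S,\langle S\rangle,A)$. The variations of $A^N$ are bounded in probability, so (7) yields $d\langle S\rangle=S^2dA$, that is, $A=\langle X\rangle$.

The functional $A\mapsto\int_0^1\ell(\dot A_t)\,dt$, set to $+\infty$ off the absolutely continuous paths, is lower semicontinuous under uniform convergence. By (8), $A$ is absolutely continuous and the stated bound on $I(\mathbb P)$ holds. ■

For the converse we first ignore calibration. The construction is that of Kusuoka [18], as adapted in [6].

LEMMA 3.3. *Let $\mathbb P\in\mathcal M$ and $I(\mathbb P)<\infty$. There are pairs with $M_0=1$ and $\max_n|y_n|\le\ln N$ such that $S$ converges in law to $\mathbb P$ and*
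$$\limsup_{N\to\infty}\sum_{n<N}\mathbb E[\alpha_n^2]\le I(\mathbb P).$$
*If $\mathbb P\in\mathcal P$, one can take $M=S$.*

*Proof.* On an extension of the space write $X=\int\sqrt a\,dW-\frac12\int a\,dt$. Approximate $a$ in $L^2(dt\otimes\mathbb P)$ by adapted step processes on deterministic grids, with finitely many positive values. If $\mathbb P\in\mathcal P$, take these values in $[\underline\sigma^2,\overline\sigma^2]$. The corresponding laws converge to $\mathbb P$, and their penalties converge to $I(\mathbb P)$.

In such a model, the conditional law of the next variance, given the earlier variances and the past path, is a Borel map into a simplex. Replacing these maps by continuous ones which are close in $L^1$ changes the joint law little in total variation. By a diagonal argument, it is enough to treat models of this last kind, with $|y_n|$ bounded by a constant depending on the model.

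Consider a grid interval with variance $a$. Let $\sigma$ be the point of $[\underline\sigma,\overline\sigma]$ nearest to $\sqrt a$, and put $\kappa:=(a-\sigma^2)/(2\sigma)$. Then $\kappa^2=\ell(a)$ and $\sigma+\kappa>|\kappa|$. Set $x_n:=\sigma\xi_n$ and $y_n:=\kappa\xi_n$ with $\xi_n=\pm1$, so that
$$\sqrt N\,\Delta\ln M_n=(\sigma+\kappa)\xi_n-y_{n-1}. \tag{9}$$
If $|y_{n-1}|<\sigma+\kappa$, the two values in (9) have opposite signs. So there is a unique conditional law of $\xi_n$ which makes $M$ a martingale. The conditional second moment of (9) is then $(\sigma+\kappa)^2-y_{n-1}^2+O(N^{-1/2})$. When $|y_{n-1}|=|\kappa|$, this equals $a+O(N^{-1/2})$, and the conditional mean is $-a/(2\sqrt N)+O(1/N)$.

At each grid time, draw the next variance from the continuous kernel evaluated on the discrete path. To change the parameters, move $\kappa$ to $0$ in small steps, change $\sigma$, and move $\kappa$ in small steps to its new value. This keeps $|y_{n-1}|<\sigma+\kappa$ and takes a bounded number of periods.

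The martingale central limit theorem, applied on successive grid intervals, gives the joint convergence in law of the path and the variances. Since $\alpha_n^2=\ell(a)/N+O(N^{-3/2})$ outside the transitions, the penalties converge as well. If $\mathbb P\in\mathcal P$, then $\kappa=0$ throughout. ■

The next result shows that the terminal law can be corrected exactly at no asymptotic cost. This is the reason why illiquidity makes prices stable.

PROPOSITION 3.4. *Let $(\mu_N)$ be an approximation of $\mu\in\mathcal K$. Let $\mathbb P\in\mathcal M$ have terminal law $\mu$ and $I(\mathbb P)<\infty$. Then there are probability measures $\mathbb P_N$ on $\Omega_N$ with terminal laws $\mu_N$ such that $\mathbb P_N\to\mathbb P$ and $\limsup_NJ_N(\mathbb P_N)\le I(\mathbb P)$.*

*Proof.* We use parameters $\delta,\eta\in(0,1/2)$ and take the limits $N\to\infty$, $\eta\to0$, $\delta\to0$ in this order. By a diagonal argument it suffices to obtain the assertion in this iterated limit. The constants $C$ do not depend on $N$, $\eta$ or $\delta$.

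*Step 1: convex order.* Let $\mathbb P'$ be the law of $\eta+(1-\eta)S_{(t/(1-\delta))\wedge1}$, $0\le t\le1$, under $\mathbb P$. Then $\mathbb P'\in\mathcal M$ and $\mathbb P'\to\mathbb P$. By dominated convergence, $I(\mathbb P')\to I(\mathbb P)$.

Write $\Pi_\nu(K):=\int(K-s)^+\nu(ds)$. The function $\Pi_\mu$ dominates the Black–Scholes put price with volatility $\underline\sigma$, so $\Pi_\mu(K)>(K-1)^+$. Hence the marginal $\mu'$ of $\mathbb P'$ at time $1-\delta$ satisfies
$$\Pi_{\mu'}(K)\le(1-\eta)\Pi_\mu(K)+\eta(K-1)^+<\Pi_\mu(K),\qquad K>0. \tag{10}$$

Take the pairs given by Lemma 3.3 for $\mathbb P'$. Let $n_0:=\lfloor(1-\delta)N\rfloor$, and let $\rho$ be the minimum of $n_0$ and the exit time of $M$ from $[\eta,1/\eta]$. For large $N$ we have $M_\rho\in[\eta/2,2/\eta]$. Moreover,
$$\mathbb E[(K-M_\rho)^+]\le\mathbb E[(K-M_{n_0})^+]\longrightarrow\Pi_{\mu'}(K)$$
locally uniformly in $K$.

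Let $\tilde\mu_N$ be $\mu_N$ conditioned on $[1/N,N]$, let $m_N$ be its mean, and let $\varepsilon_N:=1-\mu_N([1/N,N])$. By (1), both $\varepsilon_N$ and $m_N-1$ are $O(N^{-q})$ for every $q$.

For large $N$, the law of $m_NM_\rho$ is dominated by $\tilde\mu_N$ in convex order. Indeed, the means agree, and the put prices are ordered on $[\eta/3,3/\eta]$ by (10). Outside this interval, the put price of $m_NM_\rho$ has the least possible value $(K-m_N)^+$.

From now on we replace $M$ by $m_NM$. This changes $\sum\mathbb E[\alpha_n^2]$ by $o(1)$ and leaves $|y_n|\le2\ln N$. The convex order and (1) bound all positive and negative moments of $M_\rho$ uniformly. In particular,
$$\operatorname{Prob}(\rho<n_0)\le2\eta\,\mathbb E[M_\rho+M_\rho^{-1}]\le C\eta. \tag{11}$$
Thus the law of $M_\rho$ tends to $\mu$ as $N\to\infty$ and $\eta\to0$.

*Step 2: continuation of $M$.* Let $Z_u:=M_\rho\exp(W_u-u/2)$ with an independent Brownian motion $W$. We use the Skorokhod embedding for two laws in convex order [21] and a time change. They provide a stopping time $\tau$ such that $Z_\tau$ has law $\tilde\mu_N$ and $Z$ stays in $[1/N,N]$ up to $\tau$. All moments of $\tau$ are finite, and
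$$\tau=2W_\tau+2\ln(Z_0/Z_\tau).$$
The Burkholder–Davis–Gundy inequality gives $\|\tau\|_q\le C_q(\|\tau\|_q^{1/2}+1)$, so $\tau$ is bounded in every $L^q$. Also $\mathbb E[\tau]=2\mathbb E[\ln Z_0-\ln Z_\tau]\to0$ as $N\to\infty$ and $\eta\to0$, because both laws tend to $\mu$. Hence $\tau\to0$ in every $L^q$, and we may assume that $\|\tau\|_{16}\le\delta$.

Put $T(t):=t/(1-2t/\delta)$ for $0\le t<\delta/2$, and $T(t):=\infty$ for $t\ge\delta/2$. Redefine $M$ after $\rho$ by
$$M_n:=M_\rho\quad(\rho\le n\le n_0),\qquad M_n:=Z_{\tau_n},\quad\tau_n:=\tau\wedge T\big((n-n_0)/N\big)\quad(n\ge n_0).$$
After $n_0$ we use the filtration of the embedding at the times $\tau_n$. Then $M$ is a martingale with terminal law $\tilde\mu_N$.

Since $T'=(1+2T/\delta)^2$, we have $N(\tau_{n+1}-\tau_n)\le\Theta^2$, where $\Theta:=1+2\tau/\delta$ satisfies $\|\Theta\|_{16}\le3$. For $n\ge n_0$ we can therefore write
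$$\zeta_{n+1}:=\sqrt N\ln(M_{n+1}/M_n)=\zeta'_{n+1}+\zeta''_{n+1},$$
where $\zeta'_{n+1}:=\sqrt N(W_{\tau_{n+1}}-W_{\tau_n})$ is a martingale difference and $|\zeta''_{n+1}|\le\Theta^2/\sqrt N$. By the Burkholder–Davis–Gundy inequality, $\|\zeta_{n+1}\|_8\le C$.

*Step 3: continuation of $S$.* From time $\rho$ on, let the stock move towards $M$ at full speed:
$$x_{n+1}:=\overline\sigma\operatorname{sgn}y_n,\qquad\operatorname{sgn}0:=1 .$$
For large $N$ we then have $|y_n|\le\sqrt N\Lambda$, where $\Lambda:=1+2\max_n|\ln M_n|$. By (1) and Doob's inequality, $\mathbb E[e^{4\Lambda}]\le C$.

While $M$ is constant, $|y_n|$ decreases by $\overline\sigma$ per period until it enters $[0,\overline\sigma]$, where it stays. By (11), the indices $\rho\le n<n_0$ contribute at most $C\eta+o(1)$ to $\sum\mathbb E[\alpha_n^2]$. Also $|y_{n_0}|\le2\ln N$.

For $n\ge n_0$ we have $y_{n+1}=y_n-\overline\sigma\operatorname{sgn}y_n+\zeta_{n+1}$. Taylor's formula and the bound $|y_n\zeta''_{n+1}|\le\Lambda\Theta^2$ give
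$$|y_{n+1}|^5\le|y_n|^5-5\overline\sigma y_n^4+5|y_n|^3y_n\zeta'_{n+1}+C|y_n|^3\big(1+\zeta_{n+1}^2+\Lambda\Theta^2\big)+C\big(1+|\zeta_{n+1}|^5\big).$$
Taking expectations and using Young's inequality, we get
$$\mathbb E[|y_{n+1}|^5]\le\mathbb E[|y_n|^5]-4\overline\sigma\,\mathbb E[y_n^4]+C .$$
Summation yields, for large $N$,
$$\sum_{n=n_0}^{N-1}\mathbb E[y_n^4]\le C\delta N. \tag{12}$$
Since $\alpha_n^2\le y_n^2e^{2\Lambda}/N$, the Cauchy–Schwarz inequality now gives $\sum_{n=n_0}^{N-1}\mathbb E[\alpha_n^2]\le C\delta$.

It remains to hit $M_N$ exactly. Every number of modulus at most $\overline\sigma-\underline\sigma$ is a sum of two admissible values of $x_n$. So there is a fixed $k_0$ such that every number in $[-\overline\sigma,\overline\sigma]$ is a sum of exactly $k_0$ admissible values. The martingale $M$ is constant from time $n_0+\lceil\delta N/2\rceil$ on, and $|y_n|\le\sqrt N(1+2\ln N)$. Hence $|y_{N-k_0}|\le\overline\sigma$ for large $N$. We choose the last $k_0$ returns so that $S_N=M_N$, which changes $\sum\mathbb E[\alpha_n^2]$ by $O(1/N)$.

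The law $\tilde{\mathbb P}_N$ of the new process has terminal law $\tilde\mu_N$, and by (6)
$$J_N(\tilde{\mathbb P}_N)\le I(\mathbb P')+C(\eta+\delta)+o(1).$$
On $\{\rho=n_0\}$ the new path agrees with the old one up to $n_0$. After $n_0$ its oscillation tends to $0$ in probability, by (12) and because $\tau\to0$. Together with (11), this shows that $\tilde{\mathbb P}_N\to\mathbb P$ in the iterated limit.

*Step 4: the tails.* Let $\mathbb Q_N$ be a martingale measure on $\Omega_N$ with terminal law $\mu_N$, and let $B:=\{S_N\notin[1/N,N]\}$. Put
$$\mathbb P_N:=(1-\varepsilon_N)\tilde{\mathbb P}_N+\mathbb Q_N(\,\cdot\cap B).$$
Its terminal law is $\mu_N$. By the convexity of $J_N$ and the inequalities of Jensen and Cauchy–Schwarz,
$$J_N(\mathbb P_N)\le J_N(\tilde{\mathbb P}_N)+\sum_{n<N}\mathbb E_{\mathbb Q_N}\big[(S_N/S_n-1)^21_B\big]\le J_N(\tilde{\mathbb P}_N)+CN\sqrt{\varepsilon_N}.$$
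The last term tends to $0$, and the proposition follows. ■

**4. Proof of the main results.**

*Proof of Theorem 1.3.* (i) Since $\mathcal P$ is compact and the terminal law depends continuously on $\mathbb P$, each function $w(\Phi,\cdot)$ is upper semicontinuous. Let $(\Phi_j)$ be a countable family of claims which separates the probability measures on $\mathcal C$. The set of completing smiles equals
$$\bigcap_{j,k\ge1}\{\mu\in\mathcal K:\ w(\Phi_j,\mu)<1/k\},$$
so it is a $G_\delta$ set.

To prove density, fix $\mu\in\mathcal K$ and enumerate the positive rationals. For the first $m$ of these strikes, choose quotes in the relative interior of $\mathbf q(\mathcal P)$ which are within $1/m$ of the call prices of $\mu$. Corollary 2.4 provides a completing smile $\mu^m$ with these quotes. By (1), every limit point of $(\mu^m)$ has the call prices of $\mu$ at all rational strikes. Since $\mathcal K$ is compact, $\mu^m\to\mu$.

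(ii) The function $w(\Phi,\cdot)$ is nonnegative and upper semicontinuous, so it is continuous at its zeros. By (i) it vanishes on a dense set, so it is discontinuous everywhere else.

(iii) We use a travelling wave. Define $t_0\in(0,1)$ by $t_0\underline\sigma^2+(1-t_0)\overline\sigma^2=\sigma^2$, and let $c>0$. Put $\hat a(z):=\overline\sigma^2$ for $z<0$ and $\hat a(z):=\underline\sigma^2$ for $z\ge0$. Set
$$b(z):=1+\frac{2c}{\hat a(z)},\qquad g(z):=\frac{1-e^{b(z)z}}{b(z)} .$$
Then $g\in C^1$, $g'=bg-1$, and $g$ has the sign of $-z$. With $z:=x-c(1-r-t_0)$, define
$$u(r,x):=r+\frac1c\int_0^z\big(g(\xi)-1\big)\,d\xi .$$
We compute
$$u_r=g(z),\qquad u_{xx}-u_x=\frac{g'(z)-g(z)+1}c=\frac{2g(z)}{\hat a(z)} .$$
So $u$ satisfies the assumptions of Lemma 2.2. The model $\mathbb P^c$ with $a_t=\hat a(X_t-c(t-t_0))$ therefore has a completing terminal law $\mu^c$.

Let $c\to\infty$. Since $\sup_t|X_t|$ is tight uniformly over $\mathcal P$, the laws $\mathbb P^c$ converge to the model $\mathbb P^\infty$ with volatility $\underline\sigma$ before $t_0$ and $\overline\sigma$ after $t_0$. This model belongs to $\mathcal P(\mu)$.

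Fix $t_1\in(t_0,1)$. With $\mathbb P^c$-probability tending to one,
$$X_1=X_{t_1}+\overline\sigma(W_1-W_{t_1})-\overline\sigma^2(1-t_1)/2 .$$
Convolution with a fixed Gaussian law turns weak convergence into convergence in total variation. Hence $\mu^c\to\mu$ in total variation.

Finally, $p(\Phi,\mu^c)=\mathbb E_{\mathbb P^c}[\Phi]\to\mathbb E_{\mathbb P^\infty}[\Phi]$. Under $\mathbb P^\infty$ the variance accumulated by time $1/2$ is strictly less than $\sigma^2/2$. The limit is thus strictly below the Black–Scholes price of the put, which is at most $p(\Phi,\mu)$. ■

*Proof of Theorem 1.4.* Let $(\mu_N)$ be an approximation of $\mu$. Inserting a martingale measure with terminal law $\mu_N$ into (5), we see that for every $\lambda\ge0$
$$p_N^\lambda(\Phi,\mu_N)+p_N^\lambda(-\Phi,\mu_N)\ge0. \tag{13}$$
The same comparison shows that any maximizer $\mathbb P_N$ in (5) satisfies
$$J_N(\mathbb P_N)\le8\lambda\|\Phi\|_\infty. \tag{14}$$

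(i) Let $\lambda_N\to0$. By (14) and Proposition 3.2, the maximizers are tight and their limit points lie in $\mathcal P(\mu)$. Hence
$$\limsup_{N\to\infty}p_N^{\lambda_N}(\pm\Phi,\mu_N)\le p(\pm\Phi,\mu). \tag{15}$$
If $w(\Phi,\mu)=0$, then (13) and (15) give the asserted convergence.

Conversely, suppose that both sequences converge for every approximation. Interlacing two approximations shows that the limits $l_+$ and $l_-$ do not depend on the approximation.

Choose $\mathbb P\in\mathcal P(\mu)$ attaining $p(\Phi,\mu)$. Lemma 3.3 gives martingale measures on $\Omega_N$ converging to $\mathbb P$. Taking their terminal laws as $\mu_N$, we get $l_+\ge p(\Phi,\mu)$ from (5). In the same way, $l_-\ge p(-\Phi,\mu)$.

On the other hand, Theorem 1.3 provides completing smiles $\mu^k\to\mu$. Along an approximation $(\mu^k_N)_N$ of $\mu^k$, the sum of the prices of $\Phi$ and $-\Phi$ tends to $0$, by the part already proved. If $k_N\to\infty$ slowly enough, then $(\mu_N^{k_N})$ is an approximation of $\mu$ with the same property. Thus $w(\Phi,\mu)\le l_++l_-=0$.

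(ii) Fix $\lambda>0$. Formula (5), the bound (14) and Proposition 3.2 give
$$\limsup_{N\to\infty}p_N^\lambda(\Phi,\mu_N)\le p^\lambda(\Phi,\mu).$$
Formula (5) and Proposition 3.4 give the reverse inequality for the lower limit.

To prove continuity, let $\mu^k\to\mu$ in $\mathcal K$ and take approximations $(\mu^k_N)_N$. Let $k_N$ increase through all positive integers so slowly that $\mu_N^{k_N}\to\mu$ and
$$p_N^\lambda(\Phi,\mu_N^{k_N})-p^\lambda(\Phi,\mu^{k_N})\to0 .$$
The first term tends to $p^\lambda(\Phi,\mu)$. Hence $p^\lambda(\Phi,\mu^k)\to p^\lambda(\Phi,\mu)$.

Finally, $p^\lambda(\Phi,\mu)$ is nondecreasing in $\lambda$ and at least $p(\Phi,\mu)$. If $\lambda_N\downarrow0$ slowly enough, then $p_N^{\lambda_N}(\Phi,\mu_N)$ tends to $\inf_{\lambda>0}p^\lambda(\Phi,\mu)$. By (15), this infimum equals $p(\Phi,\mu)$. ■
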